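# Sufficient Training Time for Optimization Algorithms that Sample with Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Empirical Risk Minimization (R-ERM) only needs to be solved until the test error of the iterate matches that of the exact minimizer. For $n$ examples and condition number $\kappa$, Meng et al. bounded this *sufficient training time* by $O(n\kappa^2)$ for stochastic gradient descent (SGD) and by $\tilde O(n+\kappa)$ for SVRG. We study how far the first bound can be improved on smooth convex problems where R-ERM has test error $O(1/n)$. For SGD it cannot be improved at all: every step-size schedule and averaging scheme fixed before sampling needs $\Omega(n\kappa^2)$ steps, although $O(n\kappa)$ suffice for the same training error. We then consider arbitrary algorithms that, like SGD, draw training examples with replacement and ignore their indices. For $n^{1/3}\le\kappa\le n$, their optimal sufficient training time is $n^{4/3}$ up to logarithmic factors. Hence the exact passes made by SVRG give it a polynomial advantage over every such algorithm.

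## 1 Introduction

R-ERM is usually carried out by an iterative method, and the common methods differ in how they read the training set. Gradient descent (GD) makes a full pass at every step. SGD draws one example at random. SVRG (Johnson and Zhang 2013) draws examples at random, but occasionally makes a full pass.

Since the goal is a small test error, training can stop once the optimization error falls below the statistical error (Bottou and Bousquet 2008). Meng et al. (2016) call the time this takes the sufficient training time. For statistical error $O(1/n)$, they bound it by $O(n\kappa\ln n)$ gradient evaluations for GD, $O(n\kappa^2)$ for SGD, and $O((n+\kappa)\ln(n\kappa))$ for SVRG. They conclude that SVRG generalizes better, and Babanezhad et al. (2015) make a similar comparison. Such a ranking compares upper bounds only. The bound for SGD looks especially loose, since SGD reaches training error $1/n$ in $O(n\kappa)$ steps (Rakhlin, Shamir, and Sridharan 2012).

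Existing results do not settle the matter. Minimax lower bounds (Agarwal et al. 2012) use fresh samples and problems that are statistically hard. Zhang, Teng, and Zhang (2023) give risk lower bounds for GD and SGD on smooth convex losses, without R-ERM as a benchmark. Frostig et al. (2015) and Jiang and Pananjady (2026) study instance-wise guarantees for streaming methods under regularity conditions on the Hessian. The closest work concerns training error. Without indices, $\Omega(n^2)$ draws are needed to minimize a worst-case finite sum to high accuracy (Arjevani 2017), and $\tilde O(n^2)$ suffice (Arjevani et al. 2020). That lower bound says nothing about the test error obtained from an i.i.d. training set.

We obtain the following results, all for problems on which R-ERM has test error at most $1/n$ with high probability.

(1) On one such problem, SGD has test error $\Omega(\kappa/\sqrt{nT})$ after $T$ steps, for $n\le T\le cn\kappa^2$, however its schedule and averaging are chosen. The bound $O(n\kappa^2)$ is therefore tight.

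(2) Every algorithm that sees only $T$ examples drawn with replacement has test error $\Omega(\kappa/T)$ on some such problem, for $n\le T\le c\min\{n\kappa,\,n^{4/3}/\ln^{1/3}n\}$. This holds with unlimited computation and full knowledge of the loss.

(3) Conversely, $\tilde O(n^{4/3})$ draws suffice. Thus the exponent $2$ for training error becomes $4/3$ for test error.

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants, and $n$ is larger than an absolute constant.

### 2.1 R-ERM and Fast Problems

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathcal P$ on a standard Borel space. The loss $l(w,z)$ is convex, $1$-Lipschitz and $1$-smooth in a Euclidean vector $w$. This is the setting of Meng et al.'s Theorem 3.1, with $w$ as the prediction output vector. For $\lambda\in(0,1]$, put $\kappa=1/\lambda$ and
$$R(w)=\mathbb E_z\,l(w,z),\qquad R^r(w)=R(w)+\tfrac\lambda2\|w\|^2,\qquad R_S^r(w)=\frac1n\sum_{i=1}^n l(w,z_i)+\tfrac\lambda2\|w\|^2 .$$
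R-ERM returns the minimizer $w_S$ of $R_S^r$. The generalization error and its regularized version are
$$\mathcal E(w)=R(w)-\inf R,\qquad \mathcal E^r(w)=R^r(w)-\min R^r .$$
All our bounds hold for both errors.

**Definition 2.1 (Fast Problem).** A pair $(l,\mathcal P)$ is *fast* for $(n,\lambda)$ if, with probability at least $1-n^{-7}$, both errors of $w_S$ are at most $1/n$.

Replacing $l(w,z)$ by $\sigma^2l(w/\sigma,z)$ preserves smoothness. It multiplies the Lipschitz constant and $w_S$ by $\sigma$, and the errors of corresponding points by $\sigma^2$. We call this *rescaling by $\sigma$*.

Our examples use the Huber function $H_b(x)$, equal to $x^2/2$ for $|x|\le b$ and to $b|x|-b^2/2$ otherwise. It is convex, $1$-smooth and $b$-Lipschitz, and $b|x|-b^2/2\le H_b(x)\le b|x|$.

### 2.2 Optimization Algorithms

Let $i_1,\dots,i_T$ be independent and uniform on $\{1,\dots,n\}$. SGD starts at $w_1=0$ and sets
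$$w_{t+1}=(1-\eta_t\lambda)w_t-\eta_t\nabla l(w_t,z_{i_t}).$$
We consider two classes that contain it.

**Definition 2.2 (Positive-Weight Method).** The output is $\hat w=-\sum_{t=1}^Ta_t\nabla l(w_t,z_{i_t})$. The points $w_t$ are arbitrary. The weights $a_t\ge0$ may depend on the problem and on $S$, but not on $i_1,\dots,i_T$.

This covers SGD with any schedule $0\le\eta_t\le1/\lambda$, any mini-batch sizes, and any fixed weighted average of the iterates.

**Definition 2.3 (Index-Free Algorithm).** The output is an arbitrary randomized function of the $T$ *draws* $z_{i_1},\dots,z_{i_T}$. The algorithm knows $n$, $\lambda$ and $l$, but does not see the indices.

This class also contains momentum, adaptive step sizes, subsampled Newton methods, and variance-reduced methods that estimate the snapshot gradient from draws. It excludes GD and SVRG, whose full gradients visit each index exactly once.

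## 3 Generalization Analysis

We first recall the upper bounds and then state our three theorems. Complete proofs are in the appendices.

### 3.1 Generalization Error and Convergence Error

**Proposition 3.1.** *On a fast problem with $\kappa\le n$, both expected errors of any output $\hat w$ are at most $2\,\mathbb E\|\hat w-w_S\|^2+C/n$.*

For SGD with $\eta_t=1/(\lambda t)$ and stochastic gradients of norm at most $G$, Lemma 1 of Rakhlin et al. (2012) gives $\mathbb E\|w_T-w_S\|^2\le4G^2\kappa^2/T$. Here $G=2$, since $\|w_t\|\le\kappa$. So $O(n\kappa^2)$ steps give error $O(1/n)$.

For SVRG, take step size $0.1/(1+\lambda)$, stage length $\lceil50(1+\kappa)\rceil$, and a random inner iterate as the snapshot. Each stage then halves the expected suboptimality in $R_S^r$ (Johnson and Zhang 2013, Theorem 1). The initial suboptimality is at most $\kappa/2$, so $O(n\ln n)$ gradient evaluations give $\mathbb E\|\hat w-w_S\|^2\le 1/n$. These are the rates of Meng et al.

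### 3.2 Lower Bound for SGD

**Theorem 3.2.** *For $1\le\kappa\le n/\ln^2n$, there is a fast problem on which, for every $n\le T\le cn\kappa^2$, every positive-weight method has both expected errors at least*
$$\frac{c\,\kappa}{\sqrt{nT}} .$$

Meng et al.'s Theorem 3.1 contains a cross term that is at least of order $\sqrt{\mathbb E\|\hat w-w_S\|^2/n}$. Substituting the rate $\kappa^2/T$ in this expression gives exactly our lower bound. At $T=n\kappa$, averaged SGD has training error $O(1/n)$ and test error $\Omega(\sqrt\kappa/n)$.

### 3.3 Lower Bound for Index-Free Algorithms

**Theorem 3.3.** *Suppose that $n\le T\le c\min\{n\kappa,\ n^{4/3}/\ln^{1/3}n\}$. There are a loss in dimension at most $n$ and finitely many distributions, each giving a fast problem, with the following property. Every index-free algorithm with $T$ draws has, on one of these problems, both errors at least $c\kappa/T$ with probability at least $1-1/n$.*

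The proof rests on two lemmas. For $\mu\ge100$, put
$$\theta=\frac1{10\sqrt\mu},\qquad \beta=\operatorname{artanh}\theta,\qquad g=\frac{10^{-9}}{\mu}.$$
The first lemma shows that resampling loses information about examples that occur roughly $\mu$ times, even after $\mu$ passes' worth of draws. Mutual information is measured in nats.

**Lemma 3.4.** *Let $v$ be a uniform sign. Given $v$, let $N_\pm\sim\mathrm{Poi}(\mu(1\pm\theta v))$ be independent. Given $v$ and $N=(N_+,N_-)$, let $M_\pm\sim\mathrm{Poi}(\mu N_\pm)$ be independent. Then $I=I(v;N)$ and $I'=I(v;M)$ satisfy*
$$I'+6g\le I\le 1/50 .$$

For $v\in\{\pm1\}^d$, define a distribution on pairs $(k,s)\in\{1,\dots,d\}\times\{\pm1\}$ by $\mathcal P_v(k,s)=(1+\theta sv_k)/(2d)$. For a sample from it, write $Y=\sum_i s_ie_{k_i}$.

**Lemma 3.5.** *Suppose that $\mu=n/(2d)$ satisfies $\mu\ge100$ and $\mu^3\le cn/\ln n$. There are $v^1,\dots,v^m\in\{\pm1\}^d$ with pairwise inner products at most $d/2$, and a nonempty set $\mathcal J\subseteq\{1,\dots,m\}$, such that:*

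*(a) If $j\in\mathcal J$ and $S\sim\mathcal P_{v^j}^n$, then with probability at least $1-n^{-7}$,*
$$\|Y\|^2\le2n\quad\text{and}\quad\beta\langle v^j-v^{j'},Y\rangle\ge dg\ \text{ for all }j'\ne j.\tag{1}$$

*(b) For every index-free algorithm with $T\le\mu n/2$ draws, there is $j\in\mathcal J$ such that the algorithm identifies $j$ with probability at most $1/n$ when $S\sim\mathcal P_{v^j}^n$.*

*Proof Sketch of Theorem 3.3:*

*Step 1:* Take $\mu$ of order $T/n$. Across $d$ coordinates, the draws lose $\Omega(d/\mu)$ nats, while the information fluctuates on the scale $\sqrt d$. The loss dominates when $\mu^3\ll n$. A random code whose rate lies in this gap can be decoded from $S$ but not from the draws.

*Step 2:* Penalize the distance to the convex hull of the codewords. R-ERM then performs maximum-likelihood decoding, and any model with small test error reveals the codeword.

Step 1 uses the classical random-coding and strong-converse arguments; see Polyanskiy, Poor, and Verdú (2010). Viewing decoding as optimization over the codeword polytope is standard (Feldman, Wainwright, and Karger 2005). Exponentially large packings were used for lower bounds in convex learning by Feldman (2016).

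### 3.4 Upper Bound for Index-Free Algorithms

An algorithm need not recover $S$. It is enough to produce a data set that behaves like an i.i.d. sample of size $n$. Let $K$ be the least odd integer with $K\ge n^{1/3}\ln^4n$, and repeat the following round at most $\lceil20\ln n\rceil$ times.

1. Make $\mathrm{Poi}(Kn)$ draws, abandoning the round if this number exceeds $2Kn$. Let $M_z$ be the number of draws equal to $z$.
2. Form a multiset with $\hat N_z$ copies of each $z$, where $\hat N_z$ is the integer nearest to $M_z/K$.
3. If the multiset has at least $n$ elements, return $n$ of them, sampled without replacement, as $\hat S$.

If every round fails, return $n$ further draws. The procedure uses $O(n^{4/3}\ln^5n)$ draws.

**Theorem 3.6.** *For every $\mathcal P$ and every measurable set $E$ of data sets,*
$$\Pr(\hat S\in E)\le C\ln n\,\sqrt{n\,\mathcal P^n(E)}+n^{-7}.$$

**Corollary 3.7.** *On every fast problem with $\kappa\le n$, running SVRG on $\hat S$ for $O(n\ln n)$ gradient evaluations makes both expected errors $O(1/n)$.*

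Rounding the observed frequencies is the method of Arjevani et al. (2020), who take enough draws to make every count correct. We allow many counts to be wrong and show that the mistakes are statistically almost invisible. This aim resembles sample amplification (Axelrod et al. 2020).

## 4 Sufficient Training and Optimal Training Time

Fix a sufficiently large constant $C_0$. We take the sufficient training time to be the number of draws and single-example gradient evaluations needed to guarantee $\mathbb E\,\mathcal E\le C_0/n$ on every fast problem. Table 1 collects the results for $\kappa$ between a large constant and $n/\ln^2n$.

| Method | Lower bound | Upper bound | At $\kappa=\sqrt n$ |
|---|---|---|---|
| SGD, best schedule | $\Omega(n\kappa^2)$ | $O(n\kappa^2)$ | $\Theta(n^2)$ |
| Best index-free algorithm | $\tilde\Omega(\min\{n\kappa,n^{4/3}\})$ | $\tilde O(\min\{n\kappa^2,n^{4/3}\})$ | $\tilde\Theta(n^{4/3})$ |
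| SVRG | | $O(n\ln n)$ | $O(n\ln n)$ |

*Table 1: Sufficient training time.*

The last column is the case that Meng et al. single out. There, their bound for SGD is exact. A different use of the same draws can lower it from $n^2$ to about $n^{4/3}$, and no further. Nearly linear time requires a different kind of access to the data.

## 5 Conclusion

We have determined the sufficient training time of SGD up to constants. For $n^{1/3}\le\kappa\le n$, we have determined that of the best index-free algorithm up to logarithms. For smaller $\kappa$, the index-free bounds in Table 1 do not match, and we leave this gap open.

Our lower bounds use vector-valued outputs and do not cover sampling without replacement. Theorem 3.3 also uses repeated examples. This is unavoidable, because $O(n\ln n)$ draws recover a training set whose examples are distinct.

## 6 Appendices

Write $\Lambda=\ln n$. A quantity is *negligible* if it is $n^{-\omega(1)}$, uniformly in all other parameters. We use the standard bounds
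$$\Pr(|\mathrm{Poi}(\nu)-\nu|\ge t)\le2e^{-t^2/(2(\nu+t))},\qquad \Pr(\mathrm{Poi}(n)=n)\ge\frac1{3\sqrt n}.\tag{2}$$
The first also holds for a binomial variable with mean $\nu$.

### 6.1 Proofs of Proposition 3.1 and Theorem 3.2

**Proof of Proposition 3.1.** Each error is a nonnegative $2$-smooth function $\phi$, so $\|\nabla\phi\|^2\le4\phi$. Hence
$$\phi(w)\le\phi(u)+\|\nabla\phi(u)\|\,\|w-u\|+\|w-u\|^2\le2\phi(u)+2\|w-u\|^2.\tag{3}$$
Every R-ERM solution has norm at most $\kappa$, and $\phi$ is $2$-Lipschitz on that ball. On a fast problem some solution has error at most $1/n$, so every solution has error at most $1/n+4\kappa\le5n$. Thus $\mathbb E\phi(w_S)\le1/n+5n^{-6}$. Apply (3) with $u=w_S$. ∎

**Proof of Theorem 3.2.** Let $z$ be uniform on $\{1,\dots,n^2\}$, let $w=(x,y)\in\mathbb R^{n^2}\times\mathbb R$, and put $b=n^{-1/2}$. Define
$$l(w,z)=-x_z+\sum_{j=1}^{n^2}H_{1/n}(x_j)+H_b(y-\kappa b).$$
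This loss is convex, $1$-smooth and $3$-Lipschitz. The final problem is its rescaling by $1/3$, which preserves the class of positive-weight methods. With $e(x)=H_{1/n}(x)-x/n^2+1/(2n^4)$, whose minimum is $0$, we have
$$\mathcal E(w)=\sum_je(x_j)+H_b(y-\kappa b).$$

*Step 1: The problem is fast.* Let $N_j$ be the multiplicity of $j$ in $S$. The optimality conditions give the coordinates of $w_S$:
$$y^*=\frac{\kappa b}{1+\lambda},\qquad x_j=\begin{cases}0,&N_j=0,\\ 1/(n(1+\lambda)),&N_j=1,\\ (N_j-1)\kappa/n,&N_j\ge2.\end{cases}$$
Let $X=\sum_j(N_j-1)_+$. Each example repeats an earlier one with conditional probability at most $1/n$. Therefore $\Pr(X\ge\Lambda)\le1/\lceil\Lambda\rceil!\le n^{-7}$. If $X<\Lambda$, then
$$\sum_je(x_j)\le\frac1n+\frac{\kappa X}{n^2}+\frac1{2n^2}\le\frac3n,\qquad\frac\lambda2\|x\|^2\le\frac1{2n}+\frac{\kappa X^2}{2n^2}\le\frac1n .$$
Also, $y^*$ minimizes the $y$-part of $R^r$, and $H_b(y^*-\kappa b)\le1/(2n)$. Both errors are thus at most $4/n$, and at most $1/n$ after rescaling.

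With probability at least $1/2$, the examples in $S$ are distinct. Condition on such an $S$, and let $A=\sum_ta_t$.

*Step 2: Small total weight.* If $A\le\kappa/4$, then $\hat y\le bA\le\kappa b/4$, whereas $y^*\ge\kappa b/2$. Thus $\mathcal E(\hat w)\ge H_b(3\kappa b/4)\ge\kappa/(4n)$. Strong convexity gives $\mathcal E^r(\hat w)\ge\kappa/(32n)$. Both bounds suffice, since $T\ge n$.

*Step 3: Large total weight.* Suppose that $A>\kappa/4$. Since $H_{1/n}'\le1/n$, for any choice of the points $w_t$,
$$\hat x_{z_i}\ge W_i:=\sum_ta_t\big(\mathbf 1\{i_t=i\}-1/n\big).$$
Both errors are at least $\sum_je(\hat x_j)-1/(2n^2)$; for $\mathcal E^r$, compare with $x=0$. Moreover, $e(x)\ge x_+/(2n)-1/(2n^2)$. Since $\mathbb EW_1=0$, both conditional expected errors are at least
$$\tfrac12\mathbb E(W_1)_+-1/n=\tfrac14\mathbb E|W_1|-1/n .$$
The quantity $\mathbb E|W_1|$ is convex and symmetric in $(a_1,\dots,a_T)$. It is therefore at least $(A/T)\mathbb E|B|$, where $B=\mathrm{Bin}(T,1/n)-T/n$. The variance $V$ of $B$ is at least $T/(2n)\ge1/2$, and $\mathbb EB^4\le3V^2+V\le5V^2$. Hölder's inequality gives
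$$\mathbb E|B|\ge V^{3/2}/(\mathbb EB^4)^{1/2}\ge\sqrt{T/(10n)} .$$
Both conditional expected errors are thus at least $\kappa/(51\sqrt{nT})-1/n$. This is at least $\kappa/(102\sqrt{nT})$ when $T\le n\kappa^2/102^2$. Removing the conditioning and rescaling cost a factor of $18$. ∎

### 6.2 Proofs of Lemma 3.4, Lemma 3.5 and Theorem 3.3

Note that $\theta\le0.01$ and $\theta\le\beta\le1.01\,\theta$.

**Proof of Lemma 3.4.** Using two independent $\mathrm{Poi}(\mu)$ variables as the reference law for $N$ gives
$$I\le\mu\big[(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\big]\le2\mu\theta^2=1/50 .$$
By Bayes' rule, $f(N):=\mathbb E[v\mid N]=\tanh(\beta(N_+-N_-))$. Let $h(M)=\mathbb E[v\mid M]$. The Markov property and Pinsker's inequality give
$$I-I'=\mathbb E\,\mathrm{KL}\big(P_{v\mid N}\,\|\,P_{v\mid M}\big)\ge\tfrac12\,\mathbb E\,(f(N)-h(M))^2 .$$

Let $G$ be the event that $|N_+-\mu|\le4\sqrt\mu$, $|N_--\mu|\le4\sqrt\mu$ and $M_+\ge\mu N_+-4\mu$. By Chebyshev's inequality, each of the first two conditions fails with probability at most $1/8$. Given those two, $0.6\mu\le N_+\le1.4\mu$, and the third fails with probability at most $1/8$. Hence $\Pr(G)\ge1/2$.

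For an outcome $\omega=(v,N,M)\in G$, let $\omega^+=(v,N^+,M)$ be obtained by increasing $N_+$ by one. Then
$$\frac{\Pr(\omega^+)}{\Pr(\omega)}=\frac{\mu(1+\theta v)}{N_++1}\,e^{-\mu}\Big(1+\frac1{N_+}\Big)^{M_+}\ge0.7\exp\Big(-\frac{5\mu}{N_++1}\Big)\ge e^{-9}.$$
On $G$ we have $\beta(|N_+-N_-|+1)\le1$, so $f(N^+)-f(N)\ge\theta/3$. The value of $h$ is the same at $\omega$ and $\omega^+$, and the map $\omega\mapsto\omega^+$ is injective. Therefore
$$2\,\mathbb E(f-h)^2\ge e^{-9}\sum_{\omega\in G}\Pr(\omega)\big[(f(N)-h(M))^2+(f(N^+)-h(M))^2\big]\ge\frac{e^{-9}\theta^2}{36}.$$
It follows that $I-I'\ge e^{-9}\theta^2/144\ge6g$. ∎

**Proof of Lemma 3.5.** In the experiment of Lemma 3.4, define the information densities
$$\iota(v,N)=\ln(2\Pr(v\mid N))=\beta v(N_+-N_-)-\ln\cosh(\beta(N_+-N_-)),$$
$$\iota'(v,M)=\ln(2\Pr(v\mid M)).$$
Their means are $I$ and $I'$. Each is a variable $X$ with $X\le\ln2$ and $\mathbb Ee^{-X}=1$, so $\mathbb Ee^{|X|}\le3$. By Bernstein's inequality, a sum of $d$ independent copies deviates from its mean by more than $dg$ with probability at most $2e^{-\Omega(dg^2)}$. We have $dg^2=10^{-18}n/(2\mu^3)$. With a small enough constant in the hypothesis, both this probability and $e^{-dg}$ are at most $\delta:=n^{-20}$.

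*Step 1: A random code.* Let $m=\lceil e^{d(I-3g)}\rceil$. Choose $v^1,\dots,v^m$ and an index $j$ independently and uniformly. For each coordinate $k$, generate the pairs $N_k$ and $M_k$ from $v^j_k$ as in Lemma 3.4, and put $Y_k=N_{k,+}-N_{k,-}$. Each of the following four statements fails with probability at most $\delta$:
$$\sum_k\iota(v_k^j,N_k)\ge d(I-g),\qquad\max_{j'\ne j}\sum_k\iota(v_k^{j'},N_k)\le d(I-2g),\qquad\|Y\|^2\le2n,\tag{4}$$
$$\sum_k\iota'(v_k^j,M_k)\le d(I'+g).\tag{5}$$

The first and last follow from Bernstein's inequality. For the second, $v^{j'}$ is uniform and independent of $N$, so the exponential of its sum has mean $1$. Markov's inequality and a union bound give failure probability at most $(m-1)e^{-d(I-2g)}\le e^{-dg}$.

For the third, (2) gives $\max_k|Y_k|\le3\Lambda^2\sqrt\mu$ except with negligible probability. Also, $\mathbb EY_k^2=2\mu+4\theta^2\mu^2\le3\mu$. By Hoeffding's inequality, $\sum_k\min\{Y_k^2,9\Lambda^4\mu\}$ exceeds $4\mu d=2n$ with probability at most $e^{-2d/(81\Lambda^8)}$. This is negligible because $d\ge n^{2/3}$.

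By the formula for $\iota$, the statements in (4) imply (1).

*Step 2: Fixing the code.* Some pair of codewords has inner product above $d/2$ with probability at most $m^2e^{-d/8}\le4e^{d/25-d/8}\le1/4$. By Markov's inequality, we can fix a code with no such pair for which (4) or (5) fails with probability at most $8\delta$, averaged over $j$. Let $\mathcal J$ be the set of indices whose failure probability is at most $16\delta$. Then $|\mathcal J|\ge m/2$.

The total $\sum_{k,s}N_{k,s}$ is $\mathrm{Poi}(n)$. Given that it equals $n$, the array $N$ is the histogram of $S\sim\mathcal P_{v^j}^n$. By (2), statement (1) fails for such an $S$ with probability at most $48\sqrt n\,\delta$ when $j\in\mathcal J$. This proves (a).

*Step 3: Decoding from draws.* Let $Q$ be the $d$-fold product of the marginal law of $M$ in Lemma 3.4. Under index $j$, the array $M$ has density $\exp\sum_k\iota'(v^j_k,M_k)$ with respect to $Q$. By (5), every randomized decoder $\psi(M)$ and every $j\in\mathcal J$ satisfy
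$$\Pr\nolimits_j(\psi=j)\le16\delta+e^{d(I'+g)}Q(\psi=j).$$
Some $j\in\mathcal J$ has $Q(\psi=j)\le2/m$, and $m\ge e^{d(I'+3g)}$ by Lemma 3.4. For that $j$, the success probability is at most $18\delta$.

Given an index-free algorithm, let $\psi$ list the multiset with histogram $M$ in random order and run the algorithm on the first $T$ entries. If there are fewer than $T$, it answers arbitrarily. Given any $N$ with total $n$, this list consists of $\mathrm{Poi}(\mu n)$ independent draws from $S$. It has at least $T$ entries with probability at least $1/2$. The algorithm therefore succeeds with probability at most $2\cdot3\sqrt n\cdot18\delta\le1/n$. ∎

**Proof of Theorem 3.3.** Let $d=\lfloor n^2/(200T)\rfloor$ and $\mu=n/(2d)$, so that $100T/n\le\mu\le200T/n$. For small $c$, Lemma 3.5 applies. Put
$$u_j=\frac{v^j}{\sqrt d},\qquad\tau=\frac\theta{\sqrt d}=\frac1{\sqrt{50n}},\qquad D=20g\kappa\tau,\qquad\mathcal K=\mathrm{conv}\{Du_1,\dots,Du_m\}.$$
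Then $\lambda D\le\tau/100$. Since $T\le cn\kappa$, we also have $\tau\le D/100$ for small $c$. Define
$$l(w,(k,s))=H_1(\mathrm{dist}(w,\mathcal K))-sw_k .$$
The first term is the Moreau envelope of the distance to $\mathcal K$, so it is convex, $1$-smooth and $1$-Lipschitz. Within distance $1$ of $\mathcal K$, its gradient is $w-\Pi w$, where $\Pi$ is the projection onto $\mathcal K$. The final loss is the rescaling of $l$ by $1/2$. The distributions are $\mathcal P_{v^j}$ for $j\in\mathcal J$, and under $\mathcal P_{v^j}$,
$$R(w)=H_1(\mathrm{dist}(w,\mathcal K))-\tau\langle u_j,w\rangle\ge-\tfrac12\tau^2-\tau\langle u_j,\Pi w\rangle.\tag{6}$$
In particular, $\inf R=-\tau^2/2-\tau D$, attained at $(D+\tau)u_j$.

*Step 1: The problems are fast.* Assume (1). For $j'\ne j$,
$$\langle u_j-u_{j'},Y/n\rangle\ge\frac{\sqrt d\,g}{\beta n}=50g\tau\,\frac\theta\beta\ge2\lambda D .$$
Hence $r=(Y/n-\lambda Du_j)/(1+\lambda)$ lies in the normal cone of $\mathcal K$ at $Du_j$. Also $\|r\|\le2/\sqrt n\le1$. The gradient of $R_S^r$ at $Du_j+r$ is therefore $r-Y/n+\lambda(Du_j+r)=0$, so $w_S=Du_j+r$. In the same way, $R^r$ is minimized at $Du_j+(\tau-\lambda D)u_j/(1+\lambda)$. Substitution gives
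$$\mathcal E(w_S)=\tfrac12\|r-\tau u_j\|^2\le\frac3n,\qquad\mathcal E^r(w_S)=\frac{\|Y/n-\tau u_j\|^2}{2(1+\lambda)}\le\frac3n .$$
After rescaling, both are below $1/n$.

*Step 2: Small error requires decoding.* Given an output $\hat w$, let $\psi$ maximize $\langle u_\psi,\Pi\hat w\rangle$. If $\psi\ne j$, then
$$\langle u_j,\Pi\hat w\rangle\le\tfrac12\|u_j+u_\psi\|D\le\tfrac{\sqrt3}2D\le0.9D .$$
Both $\inf R$ and $\min R^r$ are at most $R^r(Du_j)=-\tau D+\lambda D^2/2$. By (6), both errors of $\hat w$ are then at least
$$0.1\tau D-\tfrac12\tau^2-\tfrac12\lambda D^2\ge0.09\,\tau D=\Omega\Big(\frac\kappa{\mu n}\Big)=\Omega\Big(\frac\kappa T\Big).$$
By Lemma 3.5(b), for some $j\in\mathcal J$ this happens with probability at least $1-1/n$. ∎

### 6.3 Proofs of Theorem 3.6 and Corollary 3.7

**Proof of Theorem 3.6.** A round is abandoned with negligible probability, so we ignore the cap on its draws. Let $N_z$ be the multiplicity of $z$ in $S$. Given $S$, the counts $M_z\sim\mathrm{Poi}(KN_z)$ are independent.

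Call $z$ *heavy* if $\mu_z:=n\mathcal P(\{z\})\ge K/\Lambda^2$, and *light* otherwise. The number $d$ of heavy values is at most $n\Lambda^2/K$. With $\varepsilon=\Lambda^4/K$,
$$d\varepsilon^2\le n\Lambda^{10}/K^3\le\Lambda^{-2}.\tag{7}$$

*Step 1: Light values.* Condition on a light $z_i$ and apply (2) to the number of other examples equal to it. By a union bound over $i$, all light multiplicities are at most $3K/\Lambda^2$ except with negligible probability. For such a multiplicity, (2) gives $\Pr(|M_z-KN_z|>K/2)\le2e^{-c\Lambda^2}$.

Up to negligible probability, we may therefore replace each round by an *ideal round*. It copies the light examples exactly and rounds only the heavy counts. With $M_z\sim\mathrm{Poi}(KN_z)$, an ideal round is defined for a sample of any size.

*Step 2: The rounding error.* Fix a heavy value. Write $\mu=\mu_z$ and $\rho=\Lambda\sqrt{\mu/K}$, so that $1\le\rho\le\sqrt\mu$. Let
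$$q_k(\Delta)=\Pr(\hat N_z=k+\Delta\mid N_z=k)=\sum_{t:\,|t-K\Delta|<K/2}\Pr(\mathrm{Poi}(Kk)=Kk+t).$$
Suppose that $|k-\mu|\le2\Lambda\sqrt\mu$ and $|\Delta|\le\rho$. Every $t$ in this sum satisfies $|t|\le2\Lambda\sqrt{K\mu}$. Stirling's formula gives
$$\ln\Pr(\mathrm{Poi}(Kk)=Kk+t)=-\tfrac12\ln(2\pi Kk)-\frac{t^2}{2Kk}+O\Big(\frac{1+|t|}{Kk}+\frac{|t|^3}{(Kk)^2}\Big).$$
The remainder is $O(\Lambda^3/\sqrt{K\mu})=O(\varepsilon)$. The main terms are even in $t$. They change by $O(\Lambda^2\rho/\mu)=O(\varepsilon)$ when $k$ changes by at most $\rho$. Thus, for $|k-\mu|\le\Lambda\sqrt\mu$ and $|\Delta|\le\rho$,
$$q_k(-\Delta)=(1+O(\varepsilon))\,q_k(\Delta),\qquad q_{k-\Delta}(\Delta)=(1+O(\varepsilon))\,q_k(\Delta).\tag{8}$$
For these $k$, (2) shows that $\sum_{|\Delta|>\rho}q_k(\Delta)$ is negligible.

*Step 3: Some round returns.* Except with negligible probability, $|N_z-\mu_z|\le\Lambda\sqrt{\mu_z}$ for every heavy $z$. Fix such an $S$. The errors $\Delta_z=\hat N_z-N_z$ are independent. By (8), the squared Hellinger distance between the laws of $\Delta_z$ and $-\Delta_z$ is $O(\varepsilon^2)$.

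Squared Hellinger distance is subadditive over products. By (7), the laws of $(\Delta_z)$ and $(-\Delta_z)$ are therefore $o(1)$ apart in total variation. Hence $\Pr(\sum_z\Delta_z\ge0\mid S)\ge1/3$. The rounds are independent given $S$, so all of them fail with probability at most $(2/3)^{20\Lambda}\le n^{-8}$.

*Step 4: The law of the rounded sample.* Apply an ideal round to an i.i.d. sample of size $\mathrm{Poi}(n)$. The heavy counts are now independent $\mathrm{Poi}(\mu_z)$ variables, independent of the light examples.

Fix a heavy value, and let $\pi$ be the mass function of $\mathrm{Poi}(\mu)$. For $|k-\mu|\le\Lambda\sqrt\mu$, define
$$\pi'(k)=\Pr(\hat N_z=k,\ |\Delta_z|\le\rho)=\sum_{|\Delta|\le\rho}\pi(k-\Delta)\,q_{k-\Delta}(\Delta),$$
and put $\pi'(k)=0$ otherwise. Both $\pi$ and $\pi'$ give this range a mass negligibly close to $1$.

Within the range, $\ln(\pi(k-\Delta)/\pi(k))=\Delta\ln(k/\mu)+O(\rho^2/\mu)$. Here $|\Delta\ln(k/\mu)|=O(\sqrt\varepsilon)$ and $\rho^2/\mu\le\varepsilon$, so
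$$\frac{\pi(k-\Delta)}{\pi(k)}=1+\Delta\ln(k/\mu)+O(\varepsilon).$$
Substitute this into $\pi'(k)$ and use (8). The linear terms for $\Delta$ and $-\Delta$ cancel up to a total of $O(\varepsilon)$, so $\pi'(k)=(1+O(\varepsilon))\pi(k)$. Summing over the range,
$$\sum_k\frac{\pi'(k)^2}{\pi(k)}=\sum_k\frac{(\pi'(k)-\pi(k))^2}{\pi(k)}+2\sum_k\pi'(k)-\sum_k\pi(k)\le1+O(\varepsilon^2).$$
By (7), the product of these sums over all heavy values is at most $2$.

For a multiset $U$, let $\varphi(U)\in[0,1]$ be the probability that the last step of the round, applied to $U$, returns a data set in $E$. For the unrounded Poisson sample, $\mathbb E\varphi\le\mathcal P^n(E)$, because a random subsample of an i.i.d. sample is i.i.d. By Cauchy–Schwarz, the rounded sample therefore has $\mathbb E\varphi\le\sqrt{2\mathcal P^n(E)}$, up to a negligible term.

By (2), conditioning on sample size $n$ multiplies this bound by at most $3\sqrt n$. A union bound over the rounds, together with Steps 1 and 3, proves the theorem. ∎

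**Proof of Corollary 3.7.** Let $E$ consist of the data sets whose R-ERM solution has either error above $1/n$. Then $\mathcal P^n(E)\le n^{-7}$, so $\Pr(\hat S\in E)=O(n^{-3}\ln n)$. Every R-ERM solution has errors at most $5n$, as shown in Section 6.1. Hence both expected errors of $w_{\hat S}$ are $O(1/n)$. SVRG on the stored set $\hat S$ achieves $\mathbb E\|\hat w-w_{\hat S}\|^2\le1/n$ with $O(n\ln n)$ gradient evaluations, and (3) completes the proof. ∎
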